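# Necessary and Sufficient Conditions for the Consistency of Comparison-Based Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the items to be classified lie in a metric space that can be explored only by asking which of two items is nearer to a third. The comparison-based random forest of Haghiri, Garreau and von Luxburg (2018) learns from such answers. Its consistency is known for an idealized tree, whose pivots ignore the sample and the labels, when the data have a density bounded above and below on the unit cube. We analyze the trees that the algorithm actually grows, with no assumption on the distribution. Consider the average of $M$ trees with leaf size $k$, each built on $s$ of the $n$ observations. With supervised pivots, this forest is universally consistent in all Euclidean spaces if and only if $s/k\to\infty$ and $k\to\infty$. With unsupervised pivots, the exact conditions are $s/k\to\infty$ and $k\min(M,n/s)\to\infty$. The two answers differ because supervised trees with small leaves can prefer the minority label, an error that averaging does not remove.

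## 1 Introduction

Suppose that we observe the labels of $n$ items from a metric space $(\mathcal X,\delta)$, and that our only other information comes from **triplet comparisons**, that is, from questions of the form
$$\delta(x,u)\le\delta(x,v)\;?$$
A comparison tree draws two pivots $u,v$ from the sample, sends every item to the nearer one, and recurses (Haghiri et al., 2017). Haghiri et al. (2018) combine such trees into a forest. For classification they recommend *supervised* pivots, which carry different labels.

Their main theorem concerns a simplified model. The pivots are drawn from the true distribution, independently of the sample, and the tree is stopped at depth $\alpha\log n$ with $0<\alpha<1/\log2$. This tree is consistent if the items have a density on $[0,1]^d$ that is bounded away from $0$ and $\infty$. They leave three cases open: trees that depend on the sample, supervised splits, and consistent forests made of inconsistent trees. We know of no published result that settles any of them.

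In this paper we treat all three, and we remove the density assumption. The supervised tree, grown and evaluated on the same sample, is consistent for every distribution on a finite-dimensional normed space, provided that its leaf size diverges and is negligible compared with the sample size. For forests, we determine exactly which parameters give universal consistency. Unsupervised forests can be consistent with one point per leaf. Supervised forests with bounded leaf size are not universally consistent, whatever the subsample size and the number of trees.

Section 2 recalls the algorithm. Section 3 states the results and outlines the argument. Complete proofs are in the supplementary material.

## 2 Comparison-Based Random Forests

A tree is built from labeled points $(X_i,Y_i)_{i\le s}$ in $\mathcal X\times\{0,1\}$. Its nodes are cells $A\subset\mathcal X$, and $N(A)$ is the number of indices $i$ with $X_i\in A$. A pair $\{i,j\}$ is **admissible** in $A$ if $X_i,X_j\in A$ and $X_i\ne X_j$. In the **supervised** tree we also require $Y_i\neq Y_j$ whenever both labels occur in $A$. In either case, an admissible pair exists unless all sample points of $A$ coincide.

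> **Algorithm 1: Comparison tree with leaf size $k$** (Haghiri et al., 2018)
>
> Start with $A=\mathcal X$.
> 1. If $N(A)\le k$, or if all sample points of $A$ coincide, declare $A$ a leaf.
> 2. Otherwise draw an admissible pair uniformly, and put it in random order $(i,j)$.
> 3. Recurse on $\{x\in A:\delta(x,X_i)\le\delta(x,X_j)\}$ and on the rest of $A$.

Our $k$ is their $n_0$. We have added only the convention for coinciding points, without which the recursion need not terminate. Each pivot stays in its own child and may be drawn again.

Let $A(x)$ be the leaf containing $x$, let $N(x)=N(A(x))\ge1$, and let $\hat\eta(x)$ be the mean label in $A(x)$. A forest consists of $M$ trees that are independent given the $n$ observations. Each uses a subsample of size $s$ drawn without replacement. The **averaged** and the **pooled** forest estimates are, respectively,
$$\eta_n(x)=\frac1M\sum_{j=1}^M\hat\eta_j(x)\qquad\text{and}\qquad\eta_n(x)=\frac{\sum_jN_j(x)\hat\eta_j(x)}{\sum_jN_j(x)} .$$
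The forest predicts $g_n(x)=\mathbf 1\{\eta_n(x)\ge1/2\}$. Averaging is the customary rule for random forests, while pooling is the rule in Algorithm 2 of Haghiri et al. (2018). They agree when $M=1$, and also when $k=1$ and the sample points are distinct. We treat both.

**Intuitive comparison:** An unsupervised tree never looks at the labels, so label noise averages out over many trees. A supervised tree takes one pivot from each class, so a given point of the rarer class is drawn more often. This matters little in a large leaf, but it can decide the vote of a small one.

## 3 Theoretical Analysis

Most consistency proofs for forests keep the labels that build the partition apart from those that vote (Biau et al., 2008; Scornet, 2016; Wager and Athey, 2018), or restrict the regression function (Scornet et al., 2015). In general metric spaces, universally consistent rules are given by Hanneke et al. (2021) and Györfi and Weiss (2021). The latter rule can be run with triplet comparisons, but its partition comes from an independent unlabeled sample.

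On the negative side, forests of deep trees can fail when they are subsampled too little (Lin and Jeon, 2006; Tang et al., 2018; Chetverikov et al., 2026) or too much (Tang et al., 2018). Phelps et al. (2025) show that decision trees can overestimate the probability of a rare class. The failure in Theorem 3.3 below occurs for every diverging subsample size, and it reverses the expected vote.

### 3.1 Setting

The observations are independent copies of $(X,Y)$, whose law is $P$. We write $\mu$ for the law of $X$, $\eta(x)=\mathbb P(Y=1\mid X=x)$, and $L^\star$ for the Bayes error. The parameters $1\le k\le s\le n$ and $M\ge1$ are deterministic functions of $n$. The letter $C$ denotes absolute constants. Our only assumption concerns the space.

**Assumption 3.1 (Finite kissing number).** The space $(\mathcal X,\delta)$ is separable, and there is an integer $K\geq1$ such that for all $z\in\mathcal X$ and all $u_1,\dots,u_{K+1}\in\mathcal X\setminus\{z\}$, there are $i\ne j$ with $\delta(u_i,u_j)<\delta(u_i,z)$.

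This is the geometric content of the cone argument of Stone (1977), and a strict form of finite Nagata dimension (see Collins et al., 2020). It holds with $K=3^d$ in every subset of a $d$-dimensional normed space (Lemma B.5).

### 3.2 Consistency

A forest is *consistent* if $\mathbb P(g_n(X)\ne Y)\to L^\star$. It is *universally consistent* in $\mathcal X$ if this holds for every $P$.

**Theorem 3.1 (Supervised forests).** *For the averaged supervised forest, the following are equivalent:*

- *(a) $s/k\to\infty$ and $k\to\infty$;*
- *(b) it is universally consistent in every space satisfying Assumption 3.1;*
- *(c) it is universally consistent in the Euclidean space $\mathbb R^d$ for every $d$.*

In particular, a single supervised tree on the full sample is consistent whenever $k\to\infty$ and $k/n\to0$. The depth $\alpha\log n$ of the earlier theorem corresponds to an average leaf size that is a power of $n$. Here $k$ may grow arbitrarily slowly.

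**Theorem 3.2 (Unsupervised forests).** *For the averaged unsupervised forest, the following are equivalent:*

- *(a) $s/k\to\infty$ and $k\min(M,n/s)\to\infty$;*
- *(b) it is universally consistent in every space satisfying Assumption 3.1;*
- *(c) it is consistent whenever $X$ is uniform on $[0,1]$.*

For example, $k=1$, $s=\lceil\sqrt n\rceil$ and $M\to\infty$ give a universally consistent forest, although a single tree with $k=1$ is not universally consistent. With supervised pivots, the same parameters fail even when the labels are independent of the items.

**Theorem 3.3 (Preference for the minority label).** *Let $\kappa\ge1$ be an integer and $d\ge C\kappa^4$. Suppose that $s\to\infty$ and that $k\le\kappa$ for infinitely many $n$. Let $Y$ be independent of $X$, with $\mathbb P(Y=1)=3/4$. Then there is an atomless $\mu$ on $[0,1]^d$ for which the supervised forest, averaged or pooled, satisfies*
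$$\limsup_n\mathbb P(g_n(X)\ne Y)\ge L^\star+c_\kappa,$$
*where $c_\kappa>0$ depends only on $\kappa$. Such $\mu$ form a residual set for the weak topology.*

The conditions for the pooled rule are the same, on a smaller class of distributions.

**Theorem 3.4 (Pooled forests).** *Theorems 3.1 and 3.2 hold for the pooled forest if (b) and (c) are restricted to atomless $\mu$ and, in Theorem 3.1, to $0<\eta<1$ almost everywhere. If $M$ is bounded, (a) implies (b) without these restrictions.*

Finally, Assumption 3.1 cannot be replaced by separability alone.

**Proposition 3.1 (Infinite dimension).** *In the Hilbert space $\ell^2$, no choice of parameters makes either averaged forest universally consistent.*

### 3.3 Sketch of the Proof

The proof of Haghiri et al. (2018) rests on Theorem 6.1 of Devroye et al. (1996), which needs a partition that does not depend on the labels. We replace its two conditions by the following propositions. They hold for a single tree of either type. Let $P_s$ be the empirical law of its subsample.

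**Proposition 3.2 (Frequency control).** *Fix a measurable partition $\mathcal E$ of $\mathcal X\times\{0,1\}$ into $m$ sets. Call the sets $(A\times\{0,1\})\cap E$, with $A$ a leaf and $E\in\mathcal E$, the pieces of the tree. Let $\Delta=\sum_{Q\text{ piece}}|P_s(Q)-P(Q)|$. Under Assumption 3.1,*
$$\mathbb E\Delta\le CK\sqrt m\,\frac{\log(2k)}{\sqrt k}.$$

The bound depends neither on $s$ nor on $P$. To prove it, we show that on any labeled point set a split has probability at least $1/8$ of separating a fixed fraction of the admissible pairs. The whole tree can therefore be described by $O(K^2s\log^2(2k)/k)$ bits on average, which is too few to overfit.

**Proposition 3.3 (Separation).** *Let $\mathcal X$ be separable and let $F,F'$ be disjoint Borel sets. Put $U=\{i:X_i\in F,\,Y_i=1\}$ and $U'=\{i:X_i\in F',\,Y_i=0\}$. For the unsupervised tree, the conditions on $Y_i$ may be omitted. Write $U_A=\{i\in U:X_i\in A\}$, and likewise $U'_A$. If $s/k\to\infty$, then*
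$$H(F,F'):=\frac1s\sum_{A\text{ leaf}}\sqrt{|U_A|\,|U'_A|}$$
*tends to $0$ in expectation.*

Applied to the level sets of $\eta$, the two propositions give the consistency of one tree when $k\to\infty$. For bounded $k$ and unsupervised pivots, we apply them to a pruned tree to control the bias, and subsampling controls the variance.

For Theorem 3.3, we build a small cluster in which at most two splits isolate the query with a single pivot. The label of this pivot is unbiased unless the same point is drawn in both splits. Such a repeat is more likely for the minority class. A Baire category argument then gives one distribution that exhibits this behavior at infinitely many sample sizes.

## 4 Conclusion and Future Work

We have determined the parameters for which comparison-based forests are universally consistent. Supervised pivots require a diverging leaf size, whereas for unsupervised pivots subsampling and averaging can take its place.

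Our counterexample uses a dimension that grows with the leaf size, and it does not provide a density. It remains open whether subsampled supervised forests with small leaves are consistent in low dimension, or for data with a density. We also do not know whether the restrictions in Theorem 3.4 are needed, and we do not address rates of convergence.

## References

G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *JMLR*, 9, 2008.

F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 10, 2006.

D. Chetverikov, A. Shaikh, and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

B. Collins, S. Kumari, and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *STOC*, 2008.

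L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 22, 2021.

S. Haghiri, D. Ghoshdastidar, and U. von Luxburg. Comparison-based nearest neighbor search. In *AISTATS*, 2017.

S. Haghiri, D. Garreau, and U. von Luxburg. Comparison-based random forests. In *ICML*, 2018.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 58, 1999.

Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *JASA*, 101, 2006.

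N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

N. Phelps, D. J. Lizotte, and D. G. Woolford. Analyzing decision tree bias towards the minority class. arXiv:2501.04903, 2025.

D. Preiss. Invalid Vitali theorems. In *7th Winter School on Abstract Analysis*, 1979.

E. Scornet. On the asymptotics of random forests. *Journal of Multivariate Analysis*, 146, 2016.

E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43, 2015.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

C. Tang, D. Garreau, and U. von Luxburg. When do random forests fail? In *NeurIPS*, 2018.

S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 113, 2018.

---

# Supplementary material

Section A proves the results of the paper, using the lemmas of Section B. In Theorems 3.1, 3.2 and 3.4, the implication (a)⇒(b) is Section A.3, and (b)⇒(c) follows from Lemma B.5. The implication (c)⇒(a) is Section A.4, combined with Theorem 3.3 in the supervised case.

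## A Main proofs

### A.1 Control of the leaf frequencies

We prove Proposition 3.2 by sample compression with side information, an idea due to Littlestone and Warmuth (1986) and used for consistency by Hanneke et al. (2021). Each pivot is encoded relative to its own cell, which avoids a factor $\log s$.

**Size of the tree.** Let $\ell=\sum_{A\text{ internal}}\log N(A)$. Every internal node has more than $k$ points. Lemma B.3 with $r=2^jk$ and $\phi=1$ gives
$$\mathbb E\ell\le CK^2\sum_{j\ge0}\frac{s}{2^jk}\log^2(2^{j+1}k)\le Cs\,\epsilon_k,\qquad\epsilon_k:=\frac{K^2\log^2(2k)}k.\tag{1}$$

**Descriptions.** A *description* consists of:

- a set $J\subset\{1,\dots,s\}$;
- a finite binary tree whose $I$ internal nodes are marked by ordered pairs from $J$;
- a subset of the $m(I+1)$ pairs (leaf, element of $\mathcal E$).

Given the sample, the marks define cells, and the subset defines a union $Q$ of pieces. Let $N_J(A)=|\{j\in J:X_j\in A\}|$. If every mark lies in the cell of its node, give the description the weight
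$$w=\Big(\frac1{2k}\Big)^{|J|}\Big(1-\frac1{2k}\Big)^{s-|J|}\cdot\Big[2^{-(2I+1)}\prod_{A\text{ internal}}N_J(A)^{-2}\Big]\cdot2^{-m(I+1)}.$$
Otherwise set $w=0$.

For every sample, the weights sum to at most $1$. Indeed, the first two factors form a probability distribution on $J$, and the last is the uniform distribution on subsets. The bracket is the probability of obtaining the marked tree when each node tosses a fair coin to decide whether to split, and then draws two indices of $J$ uniformly from its cell.

For a fixed description, $w$ and $Q$ depend only on $(X_j)_{j\in J}$. Put $Z=\sum_{i\notin J}\big(\mathbf 1_Q(X_i,Y_i)-P(Q)\big)$. Conditioning on $(X_j)_{j\in J}$ and using Hoeffding's lemma, we get $\mathbb E[we^{uZ}]\le\mathbb E[w]\,e^{u^2s/8}$ for $u>0$. Hence
$$\mathbb E\sum_{\text{descriptions}}we^{uZ}\le e^{u^2s/8}.\tag{2}$$

**Conclusion.** Describe the actual tree, taking for $J$ its set of pivots and for $Q$ the union of the pieces on which $P_s>P$. Let $w^*$ and $Z^*$ be the resulting values. Then
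$$\Delta=2(P_s(Q)-P(Q))\le2(Z^*+|J|)/s.$$
Since $|J|\le2I$ and $I\log(k+1)\le\ell$, we have
$$\log(1/w^*)\le(m+8)\ell+s/k+(m+1)\log2 .$$
By (1) and $k\le s$, the right side has expectation at most $Cms\epsilon_k$. Keeping only this description in (2) and applying Jensen's inequality yields
$$u\,\mathbb EZ^*\le Cms\epsilon_k+u^2s/8 .$$
Optimizing over $u$ gives $\mathbb E\Delta\le C\sqrt{m\epsilon_k}+C\epsilon_k$. As $\Delta\le2$, the second term can be absorbed into the first. ∎

### A.2 Separation

We prove Proposition 3.3. The reduction to two small distant sets follows Dasgupta and Freund (2008) and Haghiri et al. (2018). A square-root potential for trees appears in Kearns and Mansour (1999).

**Small distant sets.** Suppose first that $F$ and $F'$ have diameter less than $\rho$ and are at distance at least $\rho$ from each other. Put $h(A)=\sqrt{|U_A||U'_A|}\le N(A)$.

By the Cauchy–Schwarz inequality, the values of $h$ on the children of $A$ sum to at most $h(A)$. At an internal node, all pairs in $U_A\times U'_A$ are admissible, so one of them is drawn with probability at least $h(A)^2/N(A)^2$. In that case $U_A$ and $U'_A$ go to different children, and $h$ vanishes on both.

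Let $H_t=s^{-1}\sum h(A)$, where the sum runs over the nodes at depth $t$. Given these nodes, the expectation of $H_{t+1}$ is at most
$$H_t-\frac1s\sum_A\frac{h(A)^3}{N(A)^2}\le H_t-H_t^3 .$$
The first bound also covers leaves, which contribute nothing to $H_{t+1}$. The second is Hölder's inequality with $\sum_AN(A)\le s$. By Jensen's inequality, $e_t=\mathbb EH_t$ satisfies $e_{t+1}\le e_t-e_t^3$. Thus $e_{t+1}^{-2}\ge e_t^{-2}+2$ as long as $e_{t+1}>0$, and $e_t\le(2t)^{-1/2}$.

The leaves at depth at least $t$ contribute at most $H_t$ to $H(F,F')$. There are at most $2^t$ other leaves. Each has $h\le k$, because a leaf with more than $k$ points has a single location and thus $h=0$. Therefore
$$\mathbb EH(F,F')\le(2t)^{-1/2}+2^tk/s\qquad\text{for all }t\ge1,$$
and $\mathbb EH(F,F')\to0$.

**General sets.** The function $H$ is subadditive in each argument, and $\mathbb EH(F,F')\le\sqrt{\mu(F)\mu(F')}$ by Cauchy–Schwarz. We may therefore discard from $F$ and $F'$ sets of arbitrarily small measure.

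First replace them by closed subsets, using the regularity of $\mu$. Next, for a small $\rho$, remove from $F$ the points within distance $\rho$ of $F'$. Finally, use separability to partition both sets into countably many Borel sets of diameter less than $\rho$, and keep finitely many. The first case applies to each remaining pair. ∎

### A.3 Sufficiency of the conditions

We have $\mathbb P(g_n(X)\ne Y)-L^\star\le2\,\mathbb E|\eta_n(X)-\eta(X)|$ (Devroye et al., 1996, Theorem 2.2). We show that the right side tends to $0$ under (a). By passing to subsequences, it suffices to treat two cases: either $k\to\infty$, or the trees are unsupervised, $k$ is constant, $M\to\infty$ and $s/n\to0$.

Fix $m$. Partition $[0,1]$ into $m$ intervals of length $1/m$, and let $F_1,\dots,F_m$ be their preimages under $\eta$. Let $\Delta$ refer to the partition into the $2m$ sets $F_a\times\{y\}$.

**Diverging leaf size.** Let $\bar\eta$ be the $\mu$-average of $\eta$ on each leaf; leaves of measure zero play no role. On a leaf $A$ we have $\hat\eta\,P_s(A\times\{0,1\})=P_s(A\times\{1\})$, so
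$$\int|\hat\eta-\bar\eta|\,d\mu=\sum_A\big|\hat\eta\,\mu(A)-P(A\times\{1\})\big|\le2\Delta .$$

Write $p_a^y(A)=P((A\cap F_a)\times\{y\})$. For $u,v\in[0,1]$ we have $|u-v|\le u(1-v)+v(1-u)$. Hence
$$\int|\bar\eta-\eta|\,d\mu\le\sum_A\frac1{\mu(A)}\iint_{A\times A}|\eta(x)-\eta(x')|\,d\mu\,d\mu\le\frac1m+2\sum_{a\ne b}\sum_A\frac{p^1_a(A)\,p^0_b(A)}{\mu(A)}.$$
The last fraction is at most $\min(p_a^1(A),p_b^0(A))$. Replacing $P$ by $P_s$ changes the sum of these minima over $A$ by at most $\Delta$. A minimum is at most the geometric mean, so
$$\int|\hat\eta-\eta|\,d\mu\le\frac1m+2\Delta+2\sum_{a\ne b}\big(H(F_a,F_b)+\Delta\big).$$
Apply Propositions 3.2 and 3.3, and then let $m\to\infty$. This gives
$$\mathbb E|\hat\eta(X)-\eta(X)|\to0.\tag{3}$$

The averaged forest inherits (3) by the triangle inequality. So does the pooled forest with bounded $M$, since $|\eta_n-\eta|\le\sum_j|\hat\eta_j-\eta|$. Note that (a) forces $k\to\infty$ when $M$ is bounded.

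For the pooled forest with arbitrary $M$, the measure $\mu$ is atomless, so $N_j\le k$ almost surely. If fewer than half of the trees have $N_j(X)\le\theta k$, then $\sum_jN_j(X)\ge M\theta k/2$. By Markov's inequality,
$$\mathbb E|\eta_n(X)-\eta(X)|\le\frac2\theta\,\mathbb E|\hat\eta(X)-\eta(X)|+2\,\mathbb P(N(X)\le\theta k).$$
We conclude by (3) and Lemma B.4.

**Constant leaf size.** We first show that
$$b_n:=\mathbb E\max_{i:\,X_i\in A(X)}|\eta(X_i)-\eta(X)|\to0 .$$
Fix $k'\ge k$ and prune the tree at the first nodes with at most $k'$ points. The result is an unsupervised tree with leaf size $k'$. Let $\Delta$ and $H$ refer to this tree, with no label conditions in $H$.

Call one of its leaves *homogeneous* if all its sample points lie in a single set $F_{a(A)}$. Any other leaf has at most $k'$ points and contributes at least $1/s$ to $\sum_{a\ne b}H(F_a,F_b)$. Let $Q$ be the union of the sets $A\cap F_{a(A)}$ over the homogeneous leaves. Then
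$$1-\mu(Q)\le k'\sum_{a\ne b}H(F_a,F_b)+\Delta .$$
If $X\in Q$, the maximum in the definition of $b_n$ is at most $1/m$. Thus
$$\limsup_nb_n\le\frac1m+CK\sqrt m\,\frac{\log(2k')}{\sqrt{k'}}.$$
Letting $k'\to\infty$ and then $m\to\infty$ proves the claim.

Return to the unpruned trees. Put $W=\hat\eta-\eta$ for the averaged forest and $W=N\cdot(\hat\eta-\eta)$ for the pooled one, and let $\overline W$ be the mean over the trees. In both cases $|W|\le k$ and $|\eta_n-\eta|\le|\overline W|$. The partition does not use the labels, so $\int|\mathbb EW(x)|\,d\mu(x)\le kb_n$.

Given the $n$ observations, $\overline W(x)$ has variance at most $k^2/M$. Its conditional mean is a U-statistic of order $s$. The variance of such a statistic is at most $s/n$ times that of its kernel (Hoeffding, 1948). Therefore
$$\mathbb E|\eta_n(X)-\eta(X)|\le kb_n+k\sqrt{1/M+s/n}\to0 .\qquad∎$$

### A.4 Necessity on the unit interval

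Define the **score** of a tree as $S=2\hat\eta-1$ for the averaged forest and $S=N\cdot(2\hat\eta-1)$ for the pooled one. The forest predicts $0$ exactly when the mean score $\overline S$ is negative. For atomless $\mu$ we have $|S|\le k$.

In this section $X$ is uniform on $[0,1]$, so all cells are intervals. If $s/k\not\to\infty$, one of the first two cases below holds along a subsequence. If $k\min(M,n/s)\not\to\infty$, the third does. The first and third cases adapt the ideas of Tang et al. (2018) and Chetverikov et al. (2026). Throughout, $B$ is a fixed integer.

**Case 1: $s\le B$.** Let $\varepsilon=1/(4B(B+1))$. Take $\eta=1/4$ on $[0,\varepsilon)$ and $\eta=1-\varepsilon$ elsewhere. With probability at least $1-2\varepsilon B$, all labels in a subsample equal $1$, and then $S\ge1$ everywhere. As $|S|\le B$, we get $\mathbb E\overline S(x)\ge1/2$, and hence $\mathbb P(\overline S(x)>0)\ge1/(2B)$ for every $x$. The forest is thus inconsistent, since the Bayes rule predicts $0$ on $[0,\varepsilon)$.

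**Case 2: $s\to\infty$ and $s/k\le B$.** Here $k\to\infty$. By Lemma B.4, there is $\theta\in(0,1)$ such that $\limsup\mathbb P(N(X)\le\theta k)\le0.01$ for every $\eta$ with values in $[1/4,3/4]$.

Divide $[0,1]$ into $L$ equal intervals. Take $\eta=1/4$ on the first tenth of each and $\eta=3/4$ elsewhere. The integral of $\eta-0.7$ over any interval is at most $1/L$ in absolute value. Fix $L$ large in terms of $B/\theta$. By the Glivenko–Cantelli theorem, with probability tending to $1$, every interval with more than $\theta s/B$ subsample points has mean label at least $0.65$.

Put $W=S$ for the averaged forest and $W=S/(\theta k)$ for the pooled one. On the event above, $W(X)\ge0.3$ if $N(X)>\theta k$, and $W(X)\ge-1$ otherwise. In any case $W\ge-1/\theta$. Hence
$$\mathbb P(g_n(X)=0)\le\frac{\mathbb E(0.3-W(X))_+}{0.3}\le0.05+o(1).$$
The Bayes rule predicts $0$ on a set of measure $0.1$, so the forest is inconsistent.

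**Case 3: unsupervised trees with $kM\le B$ or $kn/s\le B$.** Take $\eta\equiv3/4$. The labels are then independent of the partitions. If $kM\le B$, at most $B$ observations vote at $X$, and all have label $0$ with probability at least $4^{-B}$.

If $kn/s\le B$, let $L=16B(B+1)$. Let $\mathcal I$ consist of the $L$ nearest observations on each side of $X$, or of all those on a side that has fewer. If the leaf of $X$ contains a subsample point outside $\mathcal I$, then on that side fewer than $k$ of the $L$ observations were subsampled. Their number is hypergeometric, with mean $Ls/n\ge Lk/B$ and variance at most its mean. By Chebyshev's inequality, the leaf reaches outside $\mathcal I$ with probability at most $8B/L=1/(2(B+1))$.

So with probability at least $1/2$, the fraction of such trees is less than $1/(B+1)$. Independently, all labels in $\mathcal I$ are $0$ with probability at least $4^{-2L}$. When both events occur, the remaining trees have score at most $-1$ and all trees have score at most $B$. Then $\overline S(X)<0$, so the forest is inconsistent. ∎

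### A.5 Preference for the minority label

We prove Theorem 3.3. Let $\lambda$ be a large integer multiple of $\kappa$, and put $q=\lambda^4$. Assume $d\ge2q+2$, and let $e$ be the first basis vector. In this section $O(\cdot)$ hides absolute constants.

Call the indices $1,\dots,q$ *inner* and the indices $q+1,\dots,2q$ *outer*. Lemma B.6 gives disjoint balls $\mathcal B_0,\dots,\mathcal B_{2q}$ of the hyperplane $e^\perp$ with the following property. For pivots in $\mathcal B_i$ and $\mathcal B_j$ with $1\le i<j$:

- **(P1)** the points of $\mathcal B_0$ go to the pivot in $\mathcal B_i$;
- **(P2)** the origin goes to the pivot in $\mathcal B_j$;
- **(P3)** for $l\notin\{0,i,j\}$, the points of $\mathcal B_l$ go to the pivot in $\mathcal B_j$, except when $i,j$ are inner and $l$ is outer, in which case they go to the pivot in $\mathcal B_i$.

**A distribution for one sample size.** Fix $n$ with $k\le\kappa$ and $s$ large. Put $\Lambda=2\lambda^2+2\lambda+\lambda/q$ and $G=\lfloor s/\Lambda\rfloor$. Take centers $c_1,\dots,c_G\in(0,1)^d$ with distinct first coordinates and distinct projections on $e^\perp$, such that no center is equidistant from two others. Such tuples are dense.

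To draw $X$, choose a *group* $g\in\{1,\dots,G\}$ uniformly. Then:

- with probability $2\lambda^2/\Lambda$, set $X=c_g+\varepsilon\xi e$ with $\xi$ uniform on $[-1,1]$ (the *shield*);
- with probability $\lambda/(q\Lambda)$ for each $i\in\{0,\dots,2q\}$, set $X=c_g+\varepsilon^2z$ with $z$ uniform on $\mathcal B_i$, and put $\xi=0$ (the *core*).

The number $\varepsilon>0$ is chosen last. As $s\to\infty$, the expected number of subsample points in a given group tends to $\lambda^2$ for each half of the shield, and to $\lambda/q$ for each ball.

From now on, condition on the query $X$ lying in the copy of $\mathcal B_0$ of a group $\Gamma$. The words shield and core refer to $\Gamma$. The points of another group are *right* or *left outsiders*, according to whether its center has a larger or smaller first coordinate than $c_\Gamma$.

**Typical subsamples.** Let $\alpha_y$ and $\beta_y$ be the numbers of inner and outer core points with label $y$. Let $\mathcal G$ be the event that:

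- $\mathcal B_0$ receives no subsample point, and no ball receives two;
- $\alpha_1,\beta_1$ are within 10% of $3\lambda/4$, and $\alpha_0,\beta_0$ are within 10% of $\lambda/4$;
- each half of the shield has at least $\lambda^2/5$ points of each label.

A union bound and Chernoff's inequality give $\mathbb P(\mathcal G^c)=O(\lambda^{-2})$.

**Splits outside the core.** Almost surely, for all small $\varepsilon$, every pair of possible pivots $u,v$ obeys two rules.

- **(R1)** If $u,v$ are not both in $\Gamma$, then the query and all points of $\Gamma$ go to the same child.
- **(R2)** Suppose $u,v$ are in $\Gamma$, but not both in the core, and let $\zeta=(\xi_u+\xi_v)/2\neq0$. If $\zeta>0$, the query stays with the whole core and the negative half of the shield, and it is separated from all right outsiders. The symmetric statement holds if $\zeta<0$.

To check this, note that a point $x$ is routed by the sign of $\langle v-u,2x-u-v\rangle$. If the pivots lie in different groups $g,g'$ and $x\in\Gamma$, this quantity tends to $\|c_\Gamma-c_g\|^2-\|c_\Gamma-c_{g'}\|^2\ne0$. If both lie in a group $g\ne\Gamma$, then $2x-u-v\to2(c_\Gamma-c_g)$. The direction of $v-u$ tends to $\pm e$ or equals that of $z_v-z_u$, and almost surely neither is orthogonal to $c_\Gamma-c_g$. This proves (R1).

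In (R2), the quantity equals $2\varepsilon^2(\xi_v-\xi_u)(\xi_x-\zeta)+o(\varepsilon^2)$ for $x\in\Gamma$. For $x$ in another group $g$, it equals $2\varepsilon(\xi_v-\xi_u)\langle e,c_g-c_\Gamma\rangle+o(\varepsilon)$. Comparing signs proves (R2).

Choose $\varepsilon$ so small that the support lies in the cube and that, for every $\Gamma$, both rules hold with probability at least $1-\lambda^{-2}$.

**Removal of the outsiders.** Fix a subsample satisfying $\mathcal G$, (R1) and (R2), and follow the path of the query. A *core split* is a split with both pivots in the core. Until the first core split, the node contains the entire core, hence both labels and more than $\kappa$ points. So a core split does occur. Given the past, its pivots are uniform among the core pairs with different labels.

The node also contains the positive half of the shield until the first split that is either a core split or a split as in (R2) with $\zeta>0$. Up to that time, at most $\lambda^2$ admissible pairs are of the first kind, and at least $\lambda^4/25$ are of the second. The second kind therefore comes first with probability $1-O(\lambda^{-2})$, and it removes all right outsiders. The same holds on the left. Thus, with probability $1-O(\lambda^{-2})$, no outsider is present at the first core split.

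**The last two splits.** Suppose no outsider is present, and let $i<j$ be the indices of the pivots. The shield points compare two core pivots as the origin does, so by (P2) they go to $j$. By (P1) and (P3), there are two possibilities.

- If $j$ is outer, the query is left alone with the point $i$.
- If $i,j$ are both inner, the query is left with the point $i$ and all outer points. This node has both labels and more than $\kappa$ points, so it is split again. At least one of the new pivots is outer, so the query ends alone with the pivot of smaller index.

On $\mathcal G$, run this experiment on the core alone, and let $\sigma=2y-1$, where $y$ is the label of the final point. Since $|S|\le\kappa$, the preceding paragraphs show that
$$\mathbb ES(X)=\mathbb E[\sigma\mathbf 1_{\mathcal G}]+O(\kappa\lambda^{-2}).\tag{4}$$

Given the positions and the four counts, the labels are arranged uniformly among the inner points and, independently, among the outer points. We distinguish three types of first pair.

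*Two outer pivots.* The one of smaller index carries each label with probability $1/2$, so the contribution is $0$.

*One inner and one outer pivot.* The inner one wins, so the contribution is
$$\frac{\alpha_1\beta_0-\alpha_0\beta_1}{(\alpha_1+\beta_1)(\alpha_0+\beta_0)}.$$
Exchanging the inner and the outer balls changes its sign, while preserving $\mathcal G$ and the law of the counts. Its expectation on $\mathcal G$ is therefore $0$.

*Two inner pivots.* This has probability at least $0.45^2>1/5$ on $\mathcal G$. The point $i$ carries each label $y$ with probability $1/2$. It is drawn again with probability $1/(\beta_y+1)$, and then it wins. Otherwise the second pivots are both outer and contribute $0$. For $\lambda\ge18$, the conditional mean of $\sigma$ is thus
$$\frac12\Big(\frac1{\beta_1+1}-\frac1{\beta_0+1}\Big)\le\frac12\Big(\frac1{0.675\lambda}-\frac3\lambda\Big)\le-\frac3{4\lambda}.$$

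Altogether $\mathbb E[\sigma\mathbf 1_{\mathcal G}]\le-0.15\,\mathbb P(\mathcal G)/\lambda$. If $\lambda/\kappa$ is a sufficiently large absolute constant, (4) gives $\mathbb ES(X)\le-1/(10\lambda)$.

The mean score $\overline S(X)$ has the same expectation for every $M$ and $n$, and it is at least $-\kappa$. It is therefore negative with probability at least $1/(10\kappa\lambda)$. Removing the conditioning on the query, we obtain for the distribution $\mu$ just constructed
$$R_n(\mu):=\mathbb P(g_n(X)=0)\ge\frac1{10\kappa q\Lambda}=:4c_\kappa.\tag{5}$$

**One distribution for infinitely many sample sizes.** The probability measures on $[0,1]^d$ form a compact metrizable space for the weak topology. Let $\mathcal O_j$ be the interior of the set of $\mu$ whose atoms all have mass less than $1/j$ and for which $R_n(\mu)>2c_\kappa$ for some $n\ge j$.

Each measure constructed above with $n\ge j$ lies in $\mathcal O_j$. Indeed, $R_n(\mu)$ is the integral of a bounded function of $n+1$ points against $\mu^{\otimes(n+1)}$. This function is locally constant wherever the points are distinct and no comparison is tied. Our measures give no mass to points or spheres, so $R_n$ is continuous at them. The condition on atoms is open, by compactness of the cube and the portmanteau theorem.

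Since $G$ can be taken arbitrarily large, the centers chosen from a dense set, and $\varepsilon$ taken arbitrarily small, these measures are dense. By Baire's theorem, $\bigcap_j\mathcal O_j$ is residual and non-empty. Its members are atomless and satisfy $\limsup R_n(\mu)\ge2c_\kappa$. Finally, $\mathbb P(g_n(X)\ne Y)=L^\star+R_n(\mu)/2$. ∎

### A.6 Infinite dimension

We prove Proposition 3.1 with a construction modeled on those of Preiss (1979) and Cérou and Guyader (2006). By Section A.4 we may assume $s/k\to\infty$.

Consider finite and infinite words $\omega$ whose $i$-th letter lies in $\{1,\dots,L_i\}$, and write $\omega|i$ for the prefix of length $i$. Take orthonormal vectors indexed by the finite words, and define the injective map
$$\varphi(\omega)=\sum_{1\le i\le|\omega|}2^{-i}e_{\omega|i}.$$
With probability $1/2$, let $X$ be the image of a uniform infinite word, and let $Y=1$. With probability $2^{-j-2}$, for $j\ge0$, let $X$ be the image of a uniform word of length $j$, and let $Y=0$. Then $L^\star=0$.

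Given $L_1,\dots,L_j$, choose $n_j\geq j$ so large that any fixed word of length $j$ occurs more than $k$ times in a subsample with probability at least $1-2^{-j}$. Then set $L_{j+1}=2^js$, with $s$ evaluated at $n_j$.

Take $n=n_j$ and an infinite word $\omega$. With probability at least $1-2^{1-j}$, the subsample contains more than $k$ copies of $\omega|j$ and no word beginning with $\omega|(j+1)$. In that case $\varphi(\omega)-\varphi(\omega|j)$ is orthogonal to every subsample point. The points $\varphi(\omega)$ and $\varphi(\omega|j)$ then answer all comparisons alike and share a leaf. This leaf has more than $k$ points, so they all coincide and have label $0$.

Hence $\mathbb E[\eta_{n_j}(X)\mid Y=1]\le2^{1-j}$, and $\limsup_n\mathbb P(g_n(X)\ne Y)\ge1/2$. ∎

## B Auxiliary results

Assumption 3.1 is in force in Lemmas B.1–B.4.

### B.1 Good cuts

Haghiri et al. (2017) show that unsupervised splits tend to be balanced under an expansion condition on all possible cells. We count pairs instead of points. This covers supervised splits and needs no condition on the sample.

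**Lemma B.1 (Most pivots have many followers).** *Let $U$ be a finite index set and let $z$ be a point different from all $X_i$, $i\in U$. Say that $i'\in U$ follows $i\in U$ if $\delta(X_{i'},X_i)<\delta(X_{i'},z)$. For $r>0$, at most $2Kr$ indices have at most $r$ followers.*

*Proof.* Every index follows itself, so we may assume $r\ge1$. Let $U_0$ be the set of indices with at most $r$ followers. Join two of them if one follows the other. This graph has average degree at most $2(r-1)$. By Turán's theorem, it has an independent set of size at least $|U_0|/(2r-1)$. By Assumption 3.1, an independent set has at most $K$ elements. ∎

Let $\Phi(A)$ be the number of admissible pairs in $A$. We call a split of $A$ a *good cut* if it separates at least $\Phi(A)/(256K^2)$ of them.

**Lemma B.2 (Probability of a good cut).** *Given the sample and an internal node $A$, the split of $A$ is a good cut with probability at least $1/8$.*

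*Proof.* Color the distinct locations of the sample points in $A$ red or blue by fair coins. If admissible pairs must have different labels, let $U$ index the red points with label $1$ and $U'$ the blue points with label $0$. Otherwise let $U$ index all red points and $U'$ all blue points. Every pair in $U\times U'$ is admissible, and the expectation of $|U||U'|$ is at least $\Phi(A)/4$. Fix a coloring with $|U||U'|\ge\Phi(A)/4$.

With probability at least $1/4$, the pivots form a pair $(i,j)\in U\times U'$, and this pair is then uniform. Apply Lemma B.1 with $z=X_j$ and $r=|U|/(8K)$. With conditional probability at least $3/4$, more than $|U|/(8K)$ members of $U$ go to $X_i$. The same holds for $U'$ and $X_j$. Both events occur with conditional probability at least $1/2$, and then at least $|U||U'|/(64K^2)$ admissible pairs are separated. ∎

### B.2 Number of nodes and size of the leaves

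**Lemma B.3 (Number of nodes).** *Let $r\ge1$ and $0<\phi\le2r^2$. For every sample, the expected number of internal nodes with $r<N(A)\le2r$ and $\Phi(A)\ge\phi$ is at most $CK^2(s/r)\log(4r^2/\phi)$.*

*Proof.* A node with at most $2r$ points has at most one child with more than $r$ points. The nodes with $r<N(A)\le2r$ therefore form descending chains. The top nodes of these chains are disjoint, so there are at most $s/r$ chains.

Divide each chain into two phases, according to whether both labels are present. Within a phase, $\Phi$ is at most $2r^2$ and does not increase, and each good cut multiplies it by at most $1-1/(256K^2)$. So a phase contains at most $1+256K^2\log(2r^2/\phi)$ good cuts at nodes with $\Phi\ge\phi$. By Lemma B.2, the expected number of nodes in the statement is at most $8$ times the expected number of good cuts made at them. ∎

**Lemma B.4 (Small leaves are rare).** *Let $\mu$ be atomless and $k\to\infty$. For the supervised tree, assume also that $0<\eta<1$ almost everywhere. Then*
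$$\lim_{\theta\to0}\limsup_n\mathbb P(N(X)\le\theta k)=0 .$$
*The convergence in $\theta$ is uniform over all $\eta$ with values in $[1/4,3/4]$.*

*Proof.* Let $\Delta$ refer to the partition by label, so that $\mathbb E\Delta\to0$ by Proposition 3.2. Fix $\gamma\in(0,1/4]$, and call an internal node *rich* if $\Phi(A)\ge\gamma N(A)^2$. By Lemma B.3 with $r=2^jk$ and $\phi=\gamma r^2$, the expected number of rich nodes is at most $CK^2(s/k)\log(4/\gamma)$. The leaves with at most $\theta k$ points and a rich parent therefore have expected total $\mu$-measure at most $CK^2\theta\log(4/\gamma)+\mathbb E\Delta$. For $\theta<1$, the root has more than $\theta k$ points.

The sample points are almost surely distinct. In the unsupervised tree all internal nodes are then rich, and we are done.

In the supervised tree, an internal node that is not rich contains some label with frequency less than $2\gamma$. Let $Q_y$ be the union of the maximal nodes in which label $y$ has frequency less than $2\gamma$. These nodes are disjoint and $Q_y$ is a union of leaves, so $P(Q_y\times\{y\})\le2\gamma+\Delta$. For every $\tau>0$, it follows that
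$$\limsup_n\mathbb P(N(X)\le\theta k)\le CK^2\theta\log(4/\gamma)+\mu\{\min(\eta,1-\eta)<\tau\}+4\gamma/\tau .$$
Let $\theta$, then $\gamma$, then $\tau$ tend to $0$. For the uniform statement, take $\tau=1/4$. ∎

### B.3 Technical results

Both arguments in this section are standard.

**Lemma B.5 (Normed spaces).** *Every subset of a $d$-dimensional normed space satisfies Assumption 3.1 with $K=3^d$.*

*Proof.* Take $z=0$, and suppose that $\|u_i-u_j\|\ge\max(\|u_i\|,\|u_j\|)$ for all $i\ne j$. Put $\hat u_i=u_i/\|u_i\|$. If $\|u_i\|\ge\|u_j\|$, then
$$\|u_i\|\le\|u_i-u_j\|\le\|u_i\|-\|u_j\|+\|u_j\|\,\|\hat u_i-\hat u_j\|,$$
so $\|\hat u_i-\hat u_j\|\ge1$. The open balls of radius $1/2$ around the $\hat u_i$ are disjoint and lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^d$ of them. ∎

**Lemma B.6 (Construction of the core).** *Every Euclidean space of dimension at least $2q+1$ contains disjoint balls $\mathcal B_0,\dots,\mathcal B_{2q}$ satisfying (P1)–(P3) with strict inequalities.*

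*Proof.* Define a symmetric function $\psi$ on the pairs of distinct elements of $\{o,0,1,\dots,2q\}$, where $o$ stands for the origin. Set $\psi(o,0)=0$. For distinct $i,j\ge1$, set $\psi(0,i)=i$, $\psi(o,i)=-i$, and
$$\psi(i,j)=\begin{cases}-(i+j)&\text{if $i,j$ are outer,}\\4q+i-j&\text{if $i$ is inner and $j$ is outer,}\\8q-(i+j)&\text{if $i,j$ are inner.}\end{cases}$$
The three cases take values in $(-4q,0)$, $(2q,4q)$ and $(6q,8q)$. For inner $l$, the map $i\mapsto\psi(l,i)$ is therefore decreasing on $\{1,\dots,2q\}\setminus\{l\}$. For outer $l$, it is increasing on the inner indices, decreasing on the outer ones, and smaller on the outer than on the inner ones. So (P1)–(P3) hold for any points whose squared distances are $1+\tau\psi$ with $\tau>0$.

At $\tau=0$, the corresponding Gram matrix based at $o$ is $(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$, which is positive definite. It remains so for small $\tau>0$, and hence such points exist in $\mathbb R^{2q+1}$. Finitely many strict inequalities are involved, so they persist on small balls around these points. ∎
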